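# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR CONVOLUTION POWER ESTIMATORS IN COMPOUND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A compound Poisson process with unknown intensity $c$ and jump density $f$ is sampled with step $\Delta$ up to its $n$-th nonzero increment. Comte, Duval and Genon-Catalot (2014) proved an oracle inequality for a penalized estimator of $f$, when $f$ is bounded, $0<c_0\le c\le c_1$, $c_1\Delta\le(\log 2)/2$ and the cutoffs do not exceed $n$. We give a short, self-contained proof of their theorem. A Lipschitz bound replaces the study of the convolution powers, and one fourth moment replaces Talagrand's inequality. Under the same conditions on $c$, $\Delta$ and the cutoffs, the proof only needs $f$ to be square integrable, and it covers every penalty constant $\kappa\ge17$.

Keywords. Compound Poisson process. Decompounding. Model selection. Oracle inequality. U-statistic.
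AMS Classification. 62G07 - 60G51.

## 1. Introduction

Compound Poisson processes describe quantities that move by random amounts at random times, such as the total claims of an insurance portfolio. We write
$$X_t=\sum_{j=1}^{N_t}\xi_j,\qquad t\ge0,$$
where the Poisson process $(N_t)$ has intensity $c>0$, and the jumps $\xi_j$ are *i.i.d.* with density $f$ and independent of $(N_t)$. Among the increments $X_{j\Delta}-X_{(j-1)\Delta}$, $j\ge1$, let $S_1<\dots<S_n$ be the ranks of the first $n$ nonzero ones and $Z_1,\dots,Z_n$ their values. The aim is to estimate $f$ from these data without knowing $c$.

This problem is called decompounding, see Buchmann and Grübel (2003). Van Es *et al.* (2007) treat it for known $c$, by writing the characteristic function of the jumps as a logarithm. Duval (2012) expands this logarithm, which expresses $f$ as a series in the convolution powers of the density $g$ of $Z_1$. Comte *et al.* (2014) estimate the first $K+1$ terms of the series from the empirical characteristic function, and select a frequency cutoff by penalization. Their main result (their Theorem 4.1) is an oracle inequality with no logarithmic loss. Duval and Kappus (2019) later proposed a different selection rule, which can be analysed with Hoeffding's inequality but loses a logarithmic factor.

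Let us describe the estimator of Comte *et al.* (2014). We denote by $\|\cdot\|$ the norm of $L^2(\mathbb R)$ and by $u^*(t)=\int e^{itx}u(x)dx$ the Fourier transform. The orthogonal projection $u\mapsto u_\ell$ is defined by $u_\ell^*=u^*1_{[-\pi\ell,\pi\ell]}$. We work under the assumption

$$f\in L^2(\mathbb R),\qquad 0<c_0\le c\le c_1,\qquad c_1\Delta\le(\log2)/2, \tag{A}$$

where $c_0,c_1$ are known. Set
$$q=e^{c\Delta}-1,\qquad \hat q=\frac{n}{S_n-n}\in(0,+\infty],\qquad \gamma_m(s)=\frac{s^m}{\log(1+s)}.$$
The coefficient $\gamma_m(q)$ is estimated by
$$\hat\gamma_m=\gamma_m(\hat q)\ \text{ on }\ \Omega_n=\{e^{c_0\Delta/2}-1\le\hat q\le e^{2c_1\Delta}-1\},\qquad \hat\gamma_m=0\ \text{ otherwise.} \tag{1}$$
This is formula (13) of Comte *et al.* (2014), written in terms of $\hat q$. The exponent $c_0\Delta/2$ is misprinted there as $c_0/(2\Delta)$; we follow their Section 7.2. With $\tilde g^*(t)=n^{-1}\sum_{j=1}^ne^{itZ_j}$ and an integer $K\ge0$, the estimators $\hat g_\ell$ and $\hat f_{K,\ell}$ are given by
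$$\hat g_\ell^{\,*}=\tilde g^*\,1_{[-\pi\ell,\pi\ell]},\qquad \hat f_{K,\ell}^{\,*}=\sum_{m=1}^{K+1}\frac{(-1)^{m+1}}m\,\hat\gamma_m\,(\tilde g^*)^m\,1_{[-\pi\ell,\pi\ell]}. \tag{2}$$
The selected cutoff is
$$\hat\ell\in\arg\min_{\ell\in\{1,\dots,L_n\}}\big\{-\|\hat f_{K,\ell}\|^2+\mathrm{pen}(\ell)\big\},\qquad \mathrm{pen}(\ell)=\kappa\frac\ell n. \tag{3}$$

The original proof of the oracle inequality for $\hat f_{K,\hat\ell}$ is the only one we know of. It controls the term $m=1$ by Talagrand's inequality (Klein and Rio, 2005), the terms $m\ge2$ by the risk bounds of Chesneau *et al.* (2013), and each $\hat\gamma_m$ by a separate risk bound. The proof given here uses none of these results. It rests on two observations.

First, the polynomial in (2), taken with the true coefficients, is Lipschitz on the unit disc uniformly in $K$. All the convolution powers are therefore controlled at once, and pathwise, by $\|\hat g_\ell-g_\ell\|$. Second, this norm increases with $\ell$, so it only has to be bounded along a geometric sequence of cutoffs. For such a sparse sequence a fourth moment is enough, and we obtain it by expanding the power. The tools are Plancherel's identity and the Cauchy-Schwarz inequality.

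The ingredients have a history. Passing the error of the empirical characteristic function through a smooth inverse map is the approach of van Es *et al.* (2007) and of Duval and Kappus (2019). The splitting of an integrated squared error into a diagonal and a degenerate U-statistic is classical, see Hall (1984). Efromovich (2008), who also allows unbounded densities, and Lerasle *et al.* (2016) derive oracle inequalities from exponential bounds for such statistics. General moment and exponential bounds for them are in Giné *et al.* (2000). Selection rules are analysed through polynomial moments in Stone (1984), Li (1987) and Baraud (2000). Our separation of the cases $\hat\ell\le\ell$ and $\hat\ell>\ell$ is in the spirit of Lepski (1990). Finally, fourth moments and geometric subsequences are the devices of Cantelli's and of Etemadi's (1981) proofs of the strong law of large numbers. Our contribution is to show that these elementary means give the whole theorem, including its remainder of order $1/n$.

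Section 2 deals with the law of the data and with the coefficients $\hat\gamma_m$. Section 3 bounds the error of $\hat g_\ell$ uniformly in $\ell$. Section 4 states the oracle inequality (Theorem 4.1) and checks that it contains the original one. Section 5 offers a few remarks, and Section 6 contains the proofs.

## 2. Preliminary results.

We start with known facts about the model, which are proved in Section 6 for completeness. Let $W=q(S_n/n-1)=q/\hat q$.

**Proposition 2.1.** *Assume (A). The variables $Z_1,\dots,Z_n$ are i.i.d. and independent of $S_n$, and $\mathbb E(W-1)^2\le\sqrt2/n$. The density $g$ of $Z_1$ satisfies $\|g\|\le\|f\|$ and*
$$f^*=\sum_{m\ge1}\frac{(-1)^{m+1}}m\gamma_m(q)(g^*)^m. \tag{4}$$

By concavity of the logarithm, $\gamma_1$ is increasing, and so is $\gamma_m(s)=s^{m-1}\gamma_1(s)$. For $s<1$ we have $\sum_{m\ge1}\gamma_m(s)=\gamma_1(s)/(1-s)$. As (A) gives $q\le\sqrt2-1$, it follows that
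$$\sum_{m\ge1}\gamma_m(q)\le\Lambda:=\frac{\sqrt2}{\log2},\qquad \sum_{m\ge1}\gamma_m(2q)\le9. \tag{5}$$

The single variable $W$ controls all the estimated coefficients.

**Proposition 2.2.** *Assume (A) and let $\eta_K=\sum_{m=1}^{K+1}1/m$. Then*
$$\delta:=\sum_{m=1}^{K+1}\frac{|\hat\gamma_m-\gamma_m(q)|}m\le9\,\eta_K\,|W-1|.$$

## 3. Estimation of $g$, uniformly in the cutoff.

In this section, $Z_1,Z_2,\dots$ are *i.i.d.* with an arbitrary density $g\in L^2(\mathbb R)$. We need one moment bound.

**Lemma 3.1.** *Let $h:\mathbb R^2\to\mathbb R$ be measurable and symmetric, with $|h|\le M$, $\mathbb Eh^2(Z_1,Z_2)\le\sigma^2$ and $\mathbb Eh(x,Z_1)=0$ for all $x$. Then*
$$\mathbb E\Big(\frac1n\sum_{1\le i\ne j\le n}h(Z_i,Z_j)\Big)^4\le4^8\Big(\sigma^4+\frac{M^2\sigma^2}n\Big).$$

The following consequence takes the place of Talagrand's inequality.

**Proposition 3.1.** *For each $a>1$, there is a constant $C(a)$, depending only on $a$, such that for all $n\ge1$,*
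$$\mathbb E\max_{1\le\ell\le n}\big(n\|\hat g_\ell-g_\ell\|^2-a\ell\big)\le C(a)\big(\|g\|^2+\|g\|^4\big).$$

## 4. Estimation of $f$.

Two pathwise inequalities reduce the problem to Proposition 3.1. The first one compares the errors made on $f$ and on $g$.

**Proposition 4.1.** *Assume (A). For $1\le\ell\le n$,*
$$\|\hat f_{K,\ell}-f_\ell\|\le\Lambda\|\hat g_\ell-g_\ell\|+\delta\|\hat g_n\|+\tau\|f\|,\qquad\text{where }\ \tau=\frac{\Lambda q^{K+1}}{K+2}.$$

The second one only uses that the $\hat f_{K,\ell}$ are nested projections of one function.

**Proposition 4.2.** *For any $\kappa>0$, the cutoff (3) satisfies*
$$\|\hat f_{K,\hat\ell}-f\|^2\le3\min_{1\le\ell\le L_n}\big(\|f-f_\ell\|^2+\mathrm{pen}(\ell)\big)+D,$$
*where $D=\max_{1\le\ell\le L_n}\big(3\|\hat f_{K,\ell}-f_\ell\|^2-\mathrm{pen}(\ell)\big)$.*

As in Comte *et al.* (2014), set $A_K=6\|f\|^2(\sqrt2c)^{2K+2}/(K+2)^2$.

**Theorem 4.1.** *Assume (A) and $L_n\le n$. For all $K\ge0$ and $\kappa\ge17$,*
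$$\mathbb E\|\hat f_{K,\hat\ell}-f\|^2\le3\min_{1\le\ell\le L_n}\big(\|f-f_\ell\|^2+\mathrm{pen}(\ell)\big)+17A_K\Delta^{2K+2}+\frac{2750\,\eta_K^2(1+\|f\|^2)}n+\frac{C'}n, \tag{6}$$
*where $C'=C(\|f\|^2+\|f\|^4)$ and $C$ is a numerical constant.*

Theorem 4.1 of Comte *et al.* (2014) states that, for bounded $f$ and $\kappa$ larger than some $\kappa_0$, the same risk is at most
$$4\min_{1\le\ell\le L_n}\big(\|f-f_\ell\|^2+\mathrm{pen}(\ell)\big)+32A_K\Delta^{2K+2}+32\frac{B_K}n+\frac{C'}n \tag{7}$$
for some constant $C'$. Let us check that (6) contains this statement. A bounded density satisfies $\|f\|^2\le\|f\|_\infty$, so only the third term needs a comment. By its definition (their formula (19)), $B_K\ge2(K+1)C_1(1+\|f\|^2)$. The constant $C_1$ is made explicit in their Section 7.2, and satisfies
$$C_1\ge8\sqrt2\,(4c_1/c_0)^4(1+8c_1/c_0)^2>10^5.$$
By the Cauchy-Schwarz inequality, $\eta_K^2\le(K+1)\pi^2/6$. Hence the third term of (6) is at most $B_K/n$, and (7) holds with $\kappa_0=17$. The original proof gives $\kappa_0=128$, while the simulations of that paper use $\kappa=17.6$.

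The rate of convergence follows in the usual way. Suppose that $\int(1+t^2)^\alpha|f^*(t)|^2dt\le R$ with $\alpha>0$, and let $L_n=n$. Taking $\ell=\lceil n^{1/(2\alpha+1)}\rceil$ in (6) gives, for fixed $K$, $\kappa\ge17$ and $c_1$, a risk of order at most $n^{-2\alpha/(2\alpha+1)}+\Delta^{2K+2}$ under (A). As $\|f\|_\infty$ does not appear in (6), this bound is uniform over the Sobolev ball, also when $\alpha\le1/2$.

## 5. Concluding remarks

The nesting of the models is used twice: it gives Proposition 4.2, and it reduces $n$ cutoffs to a geometric sequence. The fourth moment then makes the contributions of these cutoffs summable. With a variance in its place, the same computation would give one constant per cutoff, hence a remainder of order $(\log n)/n$.

We have not tried to optimize the numerical constant $C$, and the value produced by the proof is very large. The argument bounds the expected loss, which is what the theorem requires. It gives no exponential deviation bound.

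## 6. Appendix: Proofs

**6.1. Proof of Proposition 2.1.** The increments are *i.i.d.* Each one is nonzero with probability $p=1-e^{-c\Delta}=q/(1+q)$. Conditioning on the number of jumps, we see that a nonzero increment has density
$$g=\frac1q\sum_{m\ge1}\frac{(c\Delta)^m}{m!}f^{\star m},$$
where $f^{\star m}$ is the $m$-th convolution power of $f$. With $S_0=0$, for integers $k_i\ge1$ and Borel sets $E_i$,
$$\mathbb P(S_i-S_{i-1}=k_i,\ Z_i\in E_i,\ i\le n)=\prod_{i=1}^n(1-p)^{k_i-1}p\int_{E_i}g.$$
So the $Z_i$ are *i.i.d.* and independent of $S_n$. Moreover, $S_n$ is a sum of $n$ independent geometric variables with mean $1+1/q$ and variance $(1+q)/q^2$. Thus $\mathbb E(W-1)^2=(1+q)/n\le\sqrt2/n$.

The weights defining $g$ sum to one and $|f^*|\le1$. Hence $|g^*|\le|f^*|$ and $\|g\|\le\|f\|$. Finally, $1+qg^*=\exp(c\Delta f^*)$, with $|c\Delta f^*|<\pi$ and $|qg^*|<1$. Expanding the principal logarithm and dividing by $c\Delta=\log(1+q)$ gives (4). □

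**6.2. Proof of Proposition 2.2.** On $\Omega_n$ we have $\hat q\le1$, so $\hat\gamma_m$ and $\gamma_m(q)$ always lie in $[0,1/\log2]$. If $|W-1|>1/2$, this gives $\delta\le\eta_K/\log2\le3\eta_K|W-1|$.

If $|W-1|\le1/2$, then $q/2\le\hat q\le2q$. The event $\Omega_n$ occurs, because
$$e^{c_0\Delta/2}-1\le\sqrt{1+q}-1\le q/2,\qquad 2q\le(1+q)^2-1\le e^{2c_1\Delta}-1.$$
Let $r=\min(q,\hat q)$ and $s=\max(q,\hat q)\le2q$. We have $\gamma_m(r)\ge(r/s)^m\gamma_m(s)$ and $r/s=\min(W,1/W)\ge1-|W-1|$. Therefore
$$|\hat\gamma_m-\gamma_m(q)|=\gamma_m(s)-\gamma_m(r)\le\gamma_m(s)\big(1-(r/s)^m\big)\le m\,\gamma_m(2q)\,|W-1|,$$
and (5) yields $\delta\le9|W-1|$. □

**6.3. Proof of Lemma 3.1.** The fourth moment of the sum expands into terms $\mathbb E(H_1H_2H_3H_4)$, where $H_r=h(Z_{i_r},Z_{j_r})$ and $i_r\ne j_r$. If some index occurs only once among the eight, integrating the corresponding variable shows that the term is zero. The other terms are of two kinds.

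*At most three distinct indices occur.* There are at most $3^8n^3$ such terms, and each one is at most $M^2\,\mathbb E|H_1H_2|\le M^2\sigma^2$.

*Four distinct indices occur, twice each.* There are at most $4^8n^4$ such terms. The indices $i_1$ and $j_1$ each occur once more, so one of the three other pairs avoids both, say the second. The first two pairs then contain each of the four indices once, and hence so do the last two. Thus $H_1$ is independent of $H_2$, $H_3$ is independent of $H_4$, and
$$\mathbb E(H_1H_2H_3H_4)\le\big(\mathbb EH_1^2H_2^2\big)^{1/2}\big(\mathbb EH_3^2H_4^2\big)^{1/2}\le\sigma^4.$$

Summing and dividing by $n^4$ gives the result. □

**6.4. Proof of Proposition 3.1.** Set $V_k=n\|\hat g_k-g_k\|^2$ for real $k\in[1,n]$.

*One cutoff.* Let $\phi(x)=\sin(\pi kx)/(\pi x)$, so that $\phi^*=1_{[-\pi k,\pi k]}$ and $\|\phi\|_\infty=\|\phi\|^2=k$. We have
$$\hat g_k=\frac1n\sum_{j=1}^n\phi(\cdot-Z_j),\qquad g_k(x)=\mathbb E\phi(x-Z_1),\qquad\|g_k\|^2=\mathbb Eg_k(Z_1).$$
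Hence $V_k=n^{-1}\sum_{i,j}h(Z_i,Z_j)$, where
$$h(x,y)=\langle\phi(\cdot-x)-g_k,\ \phi(\cdot-y)-g_k\rangle=\phi(x-y)-g_k(x)-g_k(y)+\|g_k\|^2.$$
The first expression gives $h(x,x)\le(\sqrt k+\|g\|)^2$, so that
$$V_k\le(\sqrt k+\|g\|)^2+U_k,\qquad U_k=\frac1n\sum_{i\ne j}h(Z_i,Z_j). \tag{8}$$
The second expression gives $|h|\le4k$ and $\mathbb Eh(x,Z_1)=0$. It also shows that $h(Z_1,Z_2)$ is obtained from $\phi(Z_1-Z_2)$ by centering given $Z_1$, and then given $Z_2$. Neither operation increases the second moment. The density of $Z_1-Z_2$ is at most $\|g\|^2$ by the Cauchy-Schwarz inequality, so
$$\mathbb Eh^2(Z_1,Z_2)\le\mathbb E\phi^2(Z_1-Z_2)\le k\|g\|^2.$$
Since $k\le n$, Lemma 3.1 yields
$$\mathbb EU_k^4\le4^8\Big(k^2\|g\|^4+\frac{16k^3\|g\|^2}n\Big)\le4^{10}k^2\big(\|g\|^2+\|g\|^4\big). \tag{9}$$

*All cutoffs.* Let $\rho=a^{1/3}>1$ and $G=\{n\rho^{-j}:j=0,1,\dots\}\cap[1,n]$. For each $\ell\in[1,n]$, there is $k\in G$ with $\ell\le k\le\rho\ell$. By Plancherel's identity, $V_\ell\le V_k$. Using (8), the bound $(\sqrt k+\|g\|)^2\le\rho k+\frac\rho{\rho-1}\|g\|^2$ and $\rho^2-\rho\ge\rho-1$, we get
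$$V_\ell-a\ell\le V_k-\rho^2k\le\frac{\rho\|g\|^2}{\rho-1}+U_k-(\rho-1)k.$$
Now $u-v\le u^4/v^3$ for all real $u$ and $v>0$. Therefore
$$\max_{1\le\ell\le n}(V_\ell-a\ell)\le\frac{\rho\|g\|^2}{\rho-1}+\frac1{(\rho-1)^3}\sum_{k\in G}\frac{U_k^4}{k^3}.$$
Taking expectations, we conclude by (9) and $\sum_{k\in G}1/k\le\rho/(\rho-1)$. □

**6.5. Proof of Proposition 4.1.** Fix $|t|\le\pi\ell$, and write $z=g^*(t)$ and $\tilde z=\tilde g^*(t)$. By (2) and (4), the difference $\hat f^{\,*}_{K,\ell}(t)-f^*(t)$ equals
$$\sum_{m=1}^{K+1}\frac{(-1)^{m+1}}m\Big[\gamma_m(q)(\tilde z^m-z^m)+(\hat\gamma_m-\gamma_m(q))\tilde z^m\Big]-\sum_{m\ge K+2}\frac{(-1)^{m+1}}m\gamma_m(q)z^m.$$
As $|z|,|\tilde z|\le1$, we have $|\tilde z^m-z^m|\le m|\tilde z-z|$. With (5) and $\gamma_{m+K+1}(q)=q^{K+1}\gamma_m(q)$, this gives
$$|\hat f^{\,*}_{K,\ell}(t)-f^*(t)|\le\Lambda|\tilde z-z|+\delta|\tilde z|+\tau|z|.$$
Take $L^2$-norms on $[-\pi\ell,\pi\ell]$, and use $\|\hat g_\ell\|\le\|\hat g_n\|$ and $\|g_\ell\|\le\|f\|$. □

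**6.6. Proof of Proposition 4.2.** Write $\hat f_\ell=\hat f_{K,\ell}$, $b_\ell=\|f-f_\ell\|$ and $e_\ell=\|\hat f_\ell-f_\ell\|$. By orthogonality, $\|\hat f_\ell-f\|^2=b_\ell^2+e_\ell^2$, and $\|\hat f_k\|^2-\|\hat f_\ell\|^2=\|\hat f_k-\hat f_\ell\|^2$ for $k\ge\ell$. Fix $\ell\in\{1,\dots,L_n\}$.

If $\hat\ell\le\ell$, then (3) gives $\|\hat f_\ell-\hat f_{\hat\ell}\|^2\le\mathrm{pen}(\ell)$. Since $2e_\ell^2\le\mathrm{pen}(\ell)+D$,
$$\|\hat f_{\hat\ell}-f\|^2\le2\,\mathrm{pen}(\ell)+2b_\ell^2+2e_\ell^2\le2b_\ell^2+3\,\mathrm{pen}(\ell)+D.$$

If $\hat\ell>\ell$, then $\hat f_{\hat\ell}-\hat f_\ell$ is the projection of $f_{\hat\ell}+(\hat f_{\hat\ell}-f_{\hat\ell})$ on the frequencies $|t|>\pi\ell$. Its norm is thus at most $b_\ell+e_{\hat\ell}$, and (3) gives
$$0\le2b_\ell^2+2e_{\hat\ell}^2+\mathrm{pen}(\ell)-\mathrm{pen}(\hat\ell).$$
Adding this to $\|\hat f_{\hat\ell}-f\|^2\le b_\ell^2+e_{\hat\ell}^2$, we obtain $\|\hat f_{\hat\ell}-f\|^2\le3b_\ell^2+\mathrm{pen}(\ell)+D$. □

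**6.7. Proof of Theorem 4.1.** By Proposition 4.2, it suffices to bound $\mathbb ED$. Since $4\Lambda^2=8/(\log2)^2<16.7$, we have $a:=17/(4\Lambda^2)>1$. The Cauchy-Schwarz inequality gives $3(x+y+z)^2\le4x^2+24y^2+24z^2$. So, for $\kappa\ge17$ and $L_n\le n$, Proposition 4.1 implies
$$D\le\frac{4\Lambda^2}n\max_{1\le\ell\le n}\big(n\|\hat g_\ell-g_\ell\|^2-a\ell\big)+24\,\delta^2\|\hat g_n\|^2+24\,\tau^2\|f\|^2.$$

The first term has expectation at most $C'/n$, by Proposition 3.1 and $\|g\|\le\|f\|$.

For the second term, $\mathbb E|\tilde g^*(t)|^2\le|g^*(t)|^2+1/n$ gives $\mathbb E\|\hat g_n\|^2\le\|f\|^2+1$. As $W$ is independent of $\hat g_n$, Propositions 2.1 and 2.2 bound the expectation of this term by $24\cdot81\sqrt2\,\eta_K^2(1+\|f\|^2)/n$, and $24\cdot81\sqrt2<2750$.

Finally, $q\le c\Delta e^{c\Delta}\le\sqrt2c\Delta$, so the third term is at most $4\Lambda^2A_K\Delta^{2K+2}\le17A_K\Delta^{2K+2}$. This proves (6). □
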